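# Accelerating stochastic gradient tracking by weight design alone over strongly-connected networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathcal S$-$\mathcal{AB}$ algorithm of Xin, Sahu, Khan and Kar is a distributed counterpart of stochastic gradient descent and has no momentum term. We ask whether a choice of its two weight matrices can make it faster than the centralized method that it imitates. We show that this is possible on every strongly-connected directed graph that is large enough relative to its diameter $D$. Let $\kappa$ be the condition number. If the number of agents is at least a constant times $D^5\kappa^2\log^8(2\kappa)$, then explicit, fixed weights give the unmodified algorithm a linear rate with time constant $O(D\sqrt\kappa\log^2(2\kappa))$, together with linear speedup in the noise term. Smaller networks obtain part of this acceleration. The weights make the return time of an associated random walk heavy-tailed, which damps the oscillations caused by delays and one-way links. A lower bound shows that the exponent of $\kappa$ is optimal, and that no acceleration is possible if either matrix is doubly-stochastic.

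## I. Introduction

Gradient tracking lets a network of agents minimize the average of their private costs using only local communication. It is designed to reproduce centralized gradient descent, which needs order $\kappa$ iterations per digit of accuracy. The weight matrices are accordingly judged by how little they slow the method down. Reaching the accelerated order $\sqrt\kappa$ has been taken to require a different algorithm.

This paper examines that view for $\mathcal S$-$\mathcal{AB}$ [1], which mixes solution estimates with a row-stochastic matrix $A$ and gradient trackers with a column-stochastic matrix $B$. In the analysis of [1], the step-size $\alpha$ acts through the product $\alpha n\boldsymbol\pi_r^\top\boldsymbol\pi_c$, where $\boldsymbol\pi_r,\boldsymbol\pi_c$ are the Perron vectors. The factor $n\boldsymbol\pi_r^\top\boldsymbol\pi_c$ equals one for doubly-stochastic weights, but can approach $n$ in general. We ask whether, on a *given* directed graph, it can be turned into a gain in speed.

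Our contributions are the following. (i) On any strongly-connected graph and for any $m\in[1,\sqrt\kappa]$, we construct weights with time constant $O(D\kappa\log^2(2m)/m)$, provided $n\gtrsim D^5m^4\log^8(2m)$. The guarantee covers all heterogeneous smooth, strongly-convex costs and stochastic gradients. (ii) We show that all weights and step-sizes have time constant $\Omega(\sqrt\kappa+\kappa/(n\boldsymbol\pi_r^\top\boldsymbol\pi_c))$. Thus acceleration requires many agents and two non-uniform Perron vectors.

We next discuss related work. The deterministic $\mathcal{AB}$/Push-Pull method is due to [2], [3]. Later work on the stochastic method covers linear speedup [4], spanning-tree weights [5] and spectral dependence [6]. Every guarantee that we know for these iterations on strongly-convex costs has time constant at least of order $\kappa$. With symmetric weights, their exact worst-case rate is worse than that of gradient descent [7]. Accelerated rates have been obtained by changing the algorithm [8], [9], [10]. In particular, Nesterov's method with gradients aggregated over a spanning tree takes order $D\sqrt\kappa$ rounds per digit [9], which we match up to logarithms. Ref. [11] also reports that decentralization can reduce iteration counts.

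Several of our tools are borrowed. Geometric delays were interpreted as heavy-ball momentum in [12]. That effect is not enough here, since the heavy-ball method does not accelerate on general strongly-convex costs [13]. Obtaining a phase margin from geometrically spaced time constants is classical in control [14]. Our stability argument uses Zames–Falb multipliers [15], [16]. The lower bound adapts the gain-margin argument of [17], [18] and uses a spectral Schwarz lemma, cf. [19]. The new step is to produce the required damping with stochastic weights on an arbitrary directed graph. The return time of the walk defined by $A$ supplies both the damping and the multiplier that certifies it.

Section II gives the problem and the weights. Section III develops the convergence analysis, Section IV contains the main results, and Section V concludes. The lemmas are proved in the Appendix.

**Basic Notation:** We write $j\to i$ if agent $j$ can send to agent $i$, and $|\cdot|$ for the Euclidean norm. The letter $C$ denotes absolute constants, and $X\lesssim Y$ means $X\le CY$. The probability vectors $\boldsymbol\pi_r,\boldsymbol\pi_c$ satisfy $\boldsymbol\pi_r^\top A=\boldsymbol\pi_r^\top$ and $B\boldsymbol\pi_c=\boldsymbol\pi_c$.

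## II. Problem formulation and Auxiliary Results

The $n\ge2$ agents seek the minimizer $x^*\in\mathbb R^p$ of $F=\frac1n\sum_if_i$, under the assumptions of [1].

**Assumption 1.** Each $f_i$ is $\mu$-strongly-convex and $l$-smooth. We set $\kappa=l/\mu$.

**Assumption 2.** The graph is strongly-connected, has all self-loops, and has directed diameter $D$.

**Assumption 3.** Agent $i$ observes $\tilde g_i(x,\xi_k^i)$, an unbiased estimate of $\nabla f_i(x)$ with variance at most $\sigma^2$. The random vectors $\xi^i_k$ are independent.

Starting from arbitrary $x_0^i$ and $y_0^i=\tilde g_i(x_0^i,\xi_0^i)$, the $\mathcal S$-$\mathcal{AB}$ iteration is
$$
x^i_{k+1}=\sum_ja_{ij}x^j_k-\alpha y^i_k,\qquad
y^i_{k+1}=\sum_jb_{ij}y^j_k+\tilde g_i(x^i_{k+1},\xi^i_{k+1})-\tilde g_i(x^i_k,\xi^i_k).\tag{1}
$$
A pair $(A,B)$ is *admissible* if $A$ is row-stochastic, $B$ is column-stochastic, and $a_{ij},b_{ij}$ are positive exactly when $j\to i$.

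### A. The weights

Fix $m\in[1,\sqrt\kappa]$ and set
$$
d=2D,\quad \lambda=\lceil\log_2m\rceil+3,\quad P=d\lambda^2,\quad \varepsilon=\frac1{Pm},\quad \eta=2\lambda+1,\quad T_j=d\eta^j .
$$
Let $J$ be the largest integer with $T_J\le1/\varepsilon$. Then $1\le J\le\lambda$. We assume that
$$
n\ge C_0D\varepsilon^{-4}\tag{2}
$$
for a sufficiently large absolute constant $C_0$. The first lemma finds a root next to a region on which few agents depend.

**Lemma 1.** Let $q\ge1$ be an integer with $n>(D+1)(q+1)$. There exist an agent $o$, a spanning tree of depth at most $2D$ directed away from $o$, and a set $\mathcal W\not\ni o$ of at least $q$ agents, such that each $v\in\mathcal W$

1. has at most $(D+1)(q+1)$ descendants in the tree, counting itself;
2. has a directed path to $o$ inside $\mathcal W\cup\{o\}$.

We apply Lemma 1 with $q=\lambda d$ and call its tree the *pull tree*.

**Row-stochastic weights.** Let $\mathcal K_0=\{o\}$. For $j=1,\dots,J$, choose a link $s_j\to s_j'$ with
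$$
s_j\in\mathcal W\setminus\mathcal K_{j-1},\qquad s_j'\in\mathcal K_{j-1}\cap(\mathcal W\cup\{o\}).
$$
Obtain $\mathcal K_j$ by adding $s_j$ and its pull-tree ancestors to $\mathcal K_{j-1}$. Such a link exists by Lemma 1(2), because $|\mathcal K_{j-1}\setminus\{o\}|\le(j-1)d<|\mathcal W|$. Agents in $\mathcal K_i\setminus\mathcal K_{i-1}$ are said to have *level* $i$. Set $q_0=1/(32\lambda d)$ and
$$
q_j=q_0\eta^{-j}\ \text{ if } s_j'=o,\qquad q_j=\eta^{i-j}\ \text{ if } s'_j\text{ has level } i\ge1 .
$$
Note that $\sum_{j\ge1}q_j\le J/\eta\le1/2$.

Let $A^\circ$ be the transition matrix of the following walk $(X_k)$, which moves against the links.

- At $s_j$, the walk makes a move with probability $1/T_j$ per step and otherwise waits. At all other agents it makes a move at once.
- A move from $v$ goes to $s_j$ with probability $q_j$, for each $j$ with $s_j'=v$. We call this *detour* $j$. With the remaining probability it goes to the pull-tree parent of $v$, where $o$ is its own parent.

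**Column-stochastic weights.** Take a tree of shortest paths to $o$, the *push tree*. Let $d_j$ be the distance from $j$ to $o$, and let $S_v$ be the set of agents whose path contains $v$. Call $v$ *heavy* if $|S_v|>\varepsilon^2n$, and *light* otherwise. Since $\sum_v|S_v|\le(D+1)n$, condition (2) leaves at most $\varepsilon^2n$ heavy agents.

A *reservoir* is a light agent whose successor in the push tree is heavy. The path of each light agent contains exactly one reservoir. The matrix $B^\circ$ acts as follows.

- The root keeps its whole tracker.
- A reservoir keeps the fraction $1/(1+\varepsilon)$ and sends the rest to its successor.
- Every other agent sends everything to its successor.

Finally, take any admissible pair $(A',B')$ and a small $t>0$, and define the admissible weights
$$
A=(1-t)A^\circ+tA',\qquad B=(1-t)B^\circ+tB'.\tag{3}
$$

### B. Auxiliary Results

Let $\tau=\min\{k\ge1:X_k=o\}$, and let $\mathbb E_i$ refer to the walk started at $i$.

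**Lemma 2.** Let $0<\delta\le\varepsilon/8$.

1. From all but at most $\varepsilon^2n$ agents $i\ne o$, the walk reaches $o$ deterministically in at most $d$ steps. Moreover, $\mathbb E_i\tau\le4/\varepsilon$ for all $i$, and $\mathbb E_o\tau\le9/8$.
2. $\mathbb E_i\sum_{0\le k<\tau}(1+\delta)^k\le2\mathbb E_i\tau$ for all $i$, and $\mathbb E_o\sum_{1\le k<\tau}(1+\delta)^k\le1/4$.
3. Let $R(\theta)=\mathbb E_o[1-\cos\theta\tau]$ and $\omega=|1-e^{\mathrm i\theta}|$. Then
$$
\omega^2\le4R,\qquad \min\{d\omega,1\}^2\lesssim P^2R(R+\varepsilon).
$$

Part 3 is the purpose of the detours. Informally, the reservoirs turn the update at the root into a heavy-ball iteration with friction $\varepsilon$. Delays and one-way routes cause phase errors of order $d\omega$ at frequency $\omega$. The return time adds the friction $R$, and Part 3 says that the total friction keeps pace with these errors at every frequency.

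## III. Convergence analysis

By translation and scaling, we take $x^*=0$ and $l=1$. For small absolute constants $c_1,c_2\le1/16$, to be fixed later, let
$$
0<\alpha\le \frac{c_1m}{nP},\qquad c=\alpha\varepsilon n,\qquad \delta=c_2\alpha n\mu .
$$
Since $m^2\le\kappa$, we have
$$
cP^2\le c_1,\qquad \delta\le c_2\varepsilon,\qquad \delta\varepsilon^2/c=c_2\varepsilon\mu .\tag{4}
$$
Until $c_1,c_2$ are fixed, the constants in $C$ and $\lesssim$ do not depend on them. We write $C_*$ for quantities bounded by a fixed power of $n\kappa/(\alpha l)$.

A *signal* is a random sequence that vanishes for $k<0$. Let $Z$ be the delay, $(Za)_k=a_{k-1}$, and let $\Delta=1-Z$. Fix a horizon $K$ and define
$$
\langle a,b\rangle=\sum_k(1+\delta)^{k-K}\,\mathbb E[a_k^\top b_k],\qquad \|a\|^2=\langle a,a\rangle .
$$
For signals with one component per agent, we also average over the agents. The norm $\|a\|_K$ retains only the terms $k\le K$.

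A *filter* is a series $\Phi=\sum_{k\ge0}\phi_kZ^k$. The submultiplicative norm $\|\Phi\|_1=\sum_k|\phi_k|(1+\delta)^{k/2}$ bounds its gain in both signal norms. Put $\hat a(\theta)=\sum_k(1+\delta)^{(k-K)/2}a_ke^{\mathrm ik\theta}$. Then $\|a\|^2=\int|\hat a|^2$, where $\int$ includes the expectation and the average over $\theta$. A filter multiplies $\hat a$ by its value at $Z=\sqrt{1+\delta}\,e^{\mathrm i\theta}$.

Define
$$
g^i_k=\nabla f_i(x^i_k)-\nabla f_i(0),\qquad e^i_k=\tilde g_i(x_k^i,\xi^i_k)-\nabla f_i(x^i_k).
$$
Then (1) becomes
$$
x=ZA^\circ x-\alpha Zy+h^x,\qquad y=ZB^\circ y+\Delta(g+e)+h^y.\tag{5}
$$
Here $h^x_0=x_0$ and $h_0^y=(\nabla f_i(0))_i$, while $h^x_k=(A-A^\circ)x_{k-1}$ and $h^y_k=(B-B^\circ)y_{k-1}$ for $k\ge1$. The components of $h^y_k$ sum to zero. Let
$$
H^2=\|h^x\|_K^2+\|h^y\|_K^2,\qquad \psi=1-\mathbb E_oZ^\tau,\qquad \Phi_o=1,\qquad \Phi_i=\mathbb E_iZ^\tau\quad(i\ne o).
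$$
We first eliminate the trackers.

**Lemma 3.** There are filters $\beta_j,N_{ij}$ and signals $h',h''$ such that, with $\Gamma_j=Z^{d_j+1}(1+\Delta\beta_j)$,
$$
x^i=\Phi_ix^o-\sum_jN_{ij}(g^j+e^j)+h'^i,\tag{6}
$$
$$
\psi(\Delta+\varepsilon)x^o=-c\Big[\frac1n\sum_j\Gamma_j(g^j+e^j)+h''\Big].\tag{7}
$$
They satisfy
$$
\sum_j\|\beta_j\|_1^2\lesssim n,\qquad \sum_{i,j}\|N_{ij}\|_1^2\lesssim c^2d^2,\qquad \|h'\|_K+\|h''\|_K\le C_*H.
$$
In addition, $\|y\|_K\le C_*(\|x\|_K+\sigma+H)$.

The next lemma compares these filters with the available friction. Let $R_0=R+\delta$ and $R_1=R_0+\varepsilon$.

**Lemma 4.** We have $\operatorname{Re}\psi\ge-2\delta$ on the disc $|Z|\le1+\delta$. At $Z=\sqrt{1+\delta}\,e^{\mathrm i\theta}$,
$$
\operatorname{Re}\psi\ge R_0-3\delta,\qquad \tfrac34\le|\psi/\Delta|\le\tfrac54,\qquad |\Delta|\le3|\Delta+\varepsilon|,\qquad|\Delta|^2\lesssim R_0,
$$
$$
|\Delta|^2+\frac1n\sum_i\big(|1-\Phi_i|^2+|1-\Gamma_i|^2\big)\lesssim\min\{d|\Delta|,1\}^2\lesssim P^2R_0R_1 .\tag{8}
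$$

To use Parseval's identity without assuming stability, we modify the signals after time $K$. The noise inside the bracket in (7) is $\bar e+\Delta\zeta$, where
$$
\bar e=\frac1n\sum_jZ^{d_j+1}e^j,\qquad \zeta=\frac1n\sum_jZ^{d_j+1}\beta_je^j.
$$
Set $g,e,\bar e,\zeta,h',h''$ to zero after time $K$, and then put $u=\frac1n\sum_j\Gamma_jg^j$. Let $\chi$ denote multiplication by the indicator of $k>K$. Define $z$ recursively by
$$
(\psi+3\delta\chi)z=-c\,(u+\bar e+\Delta\zeta+h'').\tag{9}
$$
Put $x^o=(\Delta+\varepsilon)^{-1}z$ and $v=\psi x^o$, and define the other $x^i$ by (6).

By causality, $x$ is unchanged up to time $K$. Lemma 4 shows that $\psi+3\delta$ has a bounded causal inverse, and $(1-\chi)z$ has finite support. Hence all these signals have finite norm.

The $e^j_k$ are pairwise uncorrelated. With $\nu^2=\sigma^2/(n\delta)$, Lemma 3 therefore gives
$$
\|\bar e\|+\|\zeta\|\lesssim\nu,\qquad \|Ne\|\lesssim cd\,\nu\le\sqrt c\,\nu .\tag{10}
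$$
We now introduce
$$
M=\psi+\Delta+\varepsilon,\qquad [a]^2=\int R_0|\hat a|^2,\qquad
\mathcal E^2=[g]^2+\varepsilon\langle g,x\rangle+\frac{[z]^2+\varepsilon\|v\|^2}{c}.
$$
The last two lemmas bound $\langle g,Mx\rangle$ from below using convexity, and from above using the dynamics.

**Lemma 5.** We have $\langle g,x\rangle\ge\max\{\|g\|^2,\mu\|x\|_K^2\}$ and
$$
\langle g,Mx\rangle\ge[g]^2+\tfrac\varepsilon2\langle g,x\rangle .
$$

**Lemma 6.** We have
$$
\langle g,Mx\rangle\le-\frac{[z]^2+\varepsilon\|v\|^2}{2c}+C(\sqrt{c_1}+c_2)\mathcal E^2+C\sqrt c\,\nu\mathcal E+Cc\nu^2+C_*H(\mathcal E+H).
$$

## IV. Main Results

**Theorem 1.** There are absolute constants $C_0,C,c_1,c_2>0$ with the following property. Let Assumptions 1–3 hold, and let $m\in[1,\sqrt\kappa]$ satisfy (2). Choose
$$
0<\alpha\le\frac{c_1m}{nlP},\qquad \delta=c_2\alpha n\mu,\qquad C_*=\Big(\frac{n\kappa}{\alpha l}\Big)^{C},
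$$
and run $\mathcal S$-$\mathcal{AB}$ with the weights (3), where $0<t\le1/C_*$. Then, for every $K\ge0$,
$$
\delta\sum_{k=0}^K(1+\delta)^{k-K}\,\frac1n\sum_{i=1}^n\mathbb E|x^i_k-x^*|^2\ \le\ C_*(1+\delta)^{-K}\,\Omega_0+C\,\frac{\alpha\sigma^2}{\mu},\tag{11}
$$
where $\Omega_0=\frac1n\sum_i\big(|x^i_0-x^*|^2+l^{-2}|\nabla f_i(x^*)|^2\big)$.

*Proof.* Lemmas 5 and 6 give
$$
\tfrac12\mathcal E^2\le C(\sqrt{c_1}+c_2)\mathcal E^2+C\sqrt c\,\nu\mathcal E+Cc\nu^2+C_*H(\mathcal E+H).
$$
Fix $c_1,c_2$ so that $C(\sqrt{c_1}+c_2)\le1/4$. Young's inequality yields $\mathcal E^2\le Cc\nu^2+C_*H^2$. Since $\varepsilon\mu\|x\|_K^2\le\mathcal E^2$ and $c\nu^2=\alpha\varepsilon\sigma^2/\delta$,
$$
\delta\|x\|_K^2\le C\alpha\sigma^2/\mu+C_*H^2 .\tag{12}
$$
By the definition of $h^x,h^y$ and the last bound in Lemma 3,
$$
H^2\le(1+\delta)^{-K}\Omega_0+C_*t^2\big(\|x\|_K^2+\sigma^2+H^2\big).
$$
Let $1/t$ exceed a sufficiently large power of $n\kappa/(\alpha l)$. We can then absorb $H^2$ on the left, substitute into (12), and absorb the remaining terms containing $t^2$. This proves (11). ∎

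For $\sigma=0$, let $\rho=\rho(A,B,\alpha)$ be the supremum of $\limsup_k\max_i|x_k^i-x^*|^{1/k}$ over all initial points and all costs satisfying Assumption 1. We call $1/(1-\rho)$ the *time constant*. Keeping only the last term of the sum in (11) gives $\rho\le(1+\delta)^{-1/2}$. With the largest permitted step-size,
$$
\frac1{1-\rho}\lesssim\frac{D\kappa\log^2(2m)}{m}.
$$
Consider, for example, graphs whose diameter is polylogarithmic in $n$, such as directed exponential graphs. There, $\mathcal{AB}$ is faster than optimally tuned constant-step centralized gradient descent by a factor $\min\{\sqrt\kappa,n^{1/4}\}$, up to powers of $\log n$.

**Corollary 1.** Suppose that $n\ge CD^5\kappa^2\log^8(2\kappa)$. For every accuracy $\gamma>0$, there are admissible weights and a constant step-size such that weighted time averages of the local iterates have mean-square error at most $\gamma$, averaged over the agents, after
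$$
O\left(\Big(D\sqrt\kappa\,\log^2(2\kappa)+\frac{\sigma^2}{n\mu^2\gamma}\Big)\log\Big(2+\frac{C_*\Omega_0}{\gamma}\Big)\right)
$$
iterations of (1).

*Proof.* Take $m=\sqrt\kappa$ and $\alpha=\min\{c_1m/(nlP),\ \mu\gamma/(4C\sigma^2)\}$. For $K\ge1/\delta$, the time weights in (11) sum to at least $1/2$. Normalize them and apply Jensen's inequality. ∎

We next show what no choice of weights can achieve.

**Theorem 2.** Let $\kappa>1$. On any graph satisfying Assumption 2, every admissible pair and every $\alpha>0$ with $\rho<1$ satisfy
$$
\frac1{1-\rho}\ge\max\left\{\frac{\sqrt\kappa+1}2,\ \frac{(\sqrt\kappa-1)^2}{16\,n\boldsymbol\pi_r^\top\boldsymbol\pi_c}\right\}.
$$

*Proof.* In this proof $z$ is a complex variable, $s=z-1$, and $\vartheta=n\boldsymbol\pi_r^\top\boldsymbol\pi_c$. Take scalar costs $f_i(x)=hx^2/2+w_ix$, with $h\in[\mu,l]$ and $\sum_iw_i=0$. The iteration is linear, with matrix
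$$
\begin{pmatrix}A&-\alpha I\\ h(A-I)&B-\alpha hI\end{pmatrix}.
$$
Its characteristic polynomial is $\det(Q(z)+\alpha hsI)$, where $Q(z)=(zI-B)(zI-A)$.

The quantity $\mathbf 1^\top(y-hx)$ is conserved, and every state on which it vanishes is a possible initial state. Also, $y_k=(Ax_k-x_{k+1})/\alpha$ decays as fast as $x_k$. Hence every eigenvalue other than $1$ has modulus at most $\rho$. Taking the trace at $h=l$ gives $2n-n\alpha l\ge-2n$, so $\alpha l\le4$.

It follows that
$$
S(z)=(Q+\alpha\mu sI)^{-1}(Q+\alpha lsI)
$$
is analytic for $|z|>\rho$, $z\ne1$, with $S(\infty)=I$. It has no eigenvalue $-b\le0$, since $Q+\alpha hsI$ would then be singular for $h=(l+b\mu)/(1+b)$.

We now examine $z=1$. If $Q(1)x=0$, then $(I-A)x$ is a multiple of $\boldsymbol\pi_c$ orthogonal to $\boldsymbol\pi_r$, and hence is zero. The kernel of $Q(1)$ is therefore spanned by $\mathbf 1$. As $\mathbf 1^\top Q(1)=0$ too, its zero eigenvalue is simple. Moreover,
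$$
s^2\operatorname{tr}Q^{-1}\to\operatorname{tr}(\mathbf 1\boldsymbol\pi_r^\top\boldsymbol\pi_c\mathbf 1^\top)=\vartheta\qquad(z\to1),
$$
so the corresponding eigenvalue of $Q(z)$ is $s^2/\vartheta+O(s^3)$. Thus $S$ extends analytically to $z=1$, with $S(1)=I+(\kappa-1)\mathbf 1\mathbf 1^\top/n$. Its eigenvalue near $\kappa$ is
$$
\kappa-\frac{\kappa-1}{\alpha\mu\vartheta}\,s+O(s^2).
$$
Let $a=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Using the principal square root, define
$$
W=(S^{1/2}-I)(S^{1/2}+I)^{-1},\qquad V=W(W-aI)(I-aW)^{-1}.
$$
Both are analytic with spectral radius below one. They satisfy $W(\infty)=0$, $W(1)=a\mathbf 1\mathbf 1^\top/n$ and $V(1)=0$.

Suppose that $Y(w)$ is analytic on the unit disc, has spectral radius at most one, and vanishes at $0$. Then $Y(w)/w$ also has spectral radius at most one. Indeed, Schwarz's lemma gives $|\operatorname{tr}Y(w)^k|\le n|w|^k$ for every $k$.

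Apply this to $W(\rho'/w)$ at $w=\rho'$, and let $\rho'\downarrow\rho$. We obtain $a\le\rho$, which is the first bound. Next apply it to $V(1+(1-\rho)w)$ at $w=0$. By the chain rule, $V'(1)$ has an eigenvalue of modulus
$$
\frac{a}{4\kappa}\cdot\frac{\kappa-1}{\alpha\mu\vartheta}=\frac{(\sqrt\kappa-1)^2}{4\alpha l\vartheta}.
$$
This is at most $1/(1-\rho)$, and $\alpha l\le4$ gives the second bound. ∎

If either matrix is doubly-stochastic, then $n\boldsymbol\pi_r^\top\boldsymbol\pi_c=1$ and the time constant is $\Omega(\kappa)$. The freedom to use unbalanced weights is therefore valuable even on graphs that admit doubly-stochastic ones. Since $\boldsymbol\pi_r^\top\boldsymbol\pi_c\le1$, Corollary 1 also cannot hold without a polynomial lower bound on $n$ in terms of $\kappa$.

## V. Conclusions

On every sufficiently large strongly-connected network, suitable fixed weights give $\mathcal S$-$\mathcal{AB}$ an accelerated rate up to logarithmic factors, while preserving linear speedup. No extra state, messages or gradient samples per iteration are needed.

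The weights are computed offline from the whole graph. We have not optimized the constants or tested the construction numerically. Two gaps remain. Theorem 1 uses about $m^4$ agents for a gain of $m$, apart from factors of $D$ and $\log m$, whereas Theorem 2 requires only order $m$. We also do not know whether the factor $\log^2(2m)$ can be removed on general directed graphs.

## Appendix

### Proof of Lemma 1

Fix an agent $o_0$, a shortest-path tree out of $o_0$, and a shortest-path tree into $o_0$. Call an agent *large* if it has more than $(D+1)(q+1)$ descendants in the out-tree. The agent $o_0$ is large. The descendant counts sum to at most $(D+1)n$, so fewer than $n/(q+1)$ agents are large.

Assign every other agent to the first large agent on its in-tree path. Some large agent $o$ receives a set $\mathcal W$ of at least $q$ agents, and this set satisfies (2) of the lemma.

The in-tree path from $o$ to $o_0$ avoids $\mathcal W$. Make $o$ the root, give each later agent on this path its predecessor as parent, and keep all other out-tree parents. The resulting tree has depth at most $2D$. Agents off the path gain no descendants, which proves (1) of the lemma. ∎

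### Proof of Lemma 2

**Part 1.** The walk from $i\ne o$ follows the pull tree deterministically unless $i$ descends from some $s_j$ or some $s_j'\ne o$. By Lemma 1 and (2), there are at most $2\lambda(D+1)(\lambda d+1)\le\varepsilon^2n$ such agents.

Call a stretch of the walk along the pull tree, ending at a detour or at $o$, a *climb*. A climb has mean duration at most $\sum_{j=0}^JT_j\le2/\varepsilon$. It ends in a detour with probability at most $\sum_{j\ge1}q_j\le1/2$. Hence $\mathbb E_i\tau\le4/\varepsilon$ for $i\ne o$.

Now start at $o$. Write the expected number of detours $j$ before the return as $q_0\eta^{-j}w_j$, and put $w=\max_jw_j<\infty$. If $s_j'=o$, then $w_j=1$. Otherwise let $i<j$ be the level of $s_j'$. The climb after detour $i'$ stays in $\mathcal K_{i'}$, so it passes through $s_j'$ only if $i'\ge i$, and then only once. Thus
$$
w_j\le\sum_{i'\ge i}\eta^{i-i'}w_{i'}\le w_i+\frac{w}{2\lambda}.
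$$
Induction gives $w_j\le1+jw/(2\lambda)$, so $w\le2$. The climb after detour $j$ has mean duration at most $2T_j$. Therefore
$$
\mathbb E_o\tau\le1+\sum_{j=1}^J2q_0\eta^{-j}\cdot2T_j\le1+4q_0\lambda d=9/8 .
$$

**Part 2.** Let $\tau'=\min\{\tau,L\}$ for an integer $L$, and let $b=\max_{i\ne o}\mathbb E_i(1+\delta)^{\tau'}$. Reversing the sum and using the Markov property gives
$$
\mathbb E_i\sum_{k<\tau'}(1+\delta)^k=\mathbb E_i\sum_{k<\tau'}(1+\delta)^{\tau'-k-1}\le b\,\mathbb E_i\tau .
$$
Hence $b-1\le4\delta b/\varepsilon\le b/2$, so $b\le2$. Letting $L\to\infty$ proves the first bound. In the same way,
$$
\mathbb E_o\sum_{1\le k<\tau}(1+\delta)^k=\mathbb E_o\sum_{1\le k<\tau}(1+\delta)^{\tau-k}\le2(\mathbb E_o\tau-1)\le\tfrac14 .
$$

**Part 3.** Since $\mathbb P_o(\tau=1)\ge1/2$, we have $R\ge\omega^2/4$.

Define a route from $o$ to $s_j$ recursively. If $s'_j=o$, take detour $j$. If $s_j'$ has level $i$, follow the route to $s_i$, climb to $s_j'$ within level $i$, and take detour $j$. This route is a simple path. Its detour probabilities multiply to $q_0\eta^{-j}$, and the probabilities of its other moves multiply to at least $1-\sum_{i\ge1}q_i\ge1/2$. So the walk visits $s_j$ before returning with probability at least $1/(64\lambda T_j)$.

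Given such a visit, the first holding time at $s_j$ is geometric with mean $T_j$ and independent of the rest of $\tau$. Its characteristic function has squared modulus $1/(1+T_j(T_j-1)\omega^2)$. Since $1-\cos\theta\tau\ge0$,
$$
R\gtrsim\frac{\min\{1,T_j^2\omega^2\}}{\lambda T_j},\qquad j=1,\dots,J .
$$
If $\omega\ge1/T_J$, take the least $j\ge1$ with $T_j\omega\ge1$. Then $T_j\le\eta\max\{1/\omega,d\}$, so $R\gtrsim\min\{d\omega,1\}/P$. If $\omega<1/T_J$, take $j=J$. Since $\varepsilon T_J>1/\eta$, we get $\varepsilon R\gtrsim\omega^2/\lambda^2$. The claim follows in both cases. ∎

### Proof of Lemma 3

Let $w=\Delta(g+e)+h^y$. By (5), a reservoir's tracker is $(1+\varepsilon)/(\Delta+\varepsilon)$ times its inflow, and its outflow is $\varepsilon/(\Delta+\varepsilon)$ times its inflow. Solving along the push tree gives
$$
(\Delta+\varepsilon)y^v=\sum_{j\in S_v}Z^{d_j-d_v}\Lambda_{vj}w^j\quad(v\ne o),\qquad
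\Delta(\Delta+\varepsilon)y^o=\sum_jZ^{d_j}\Lambda_{oj}w^j,\tag{13}
$$
where
$$
\Lambda_{vj}=\begin{cases}\varepsilon,& v\text{ heavy and }j\text{ light},\\ 1+\varepsilon,& v\text{ a reservoir},\\ \Delta+\varepsilon,&\text{otherwise.}\end{cases}
$$
There are at most $\varepsilon^2n$ heavy agents, and $|S_v|\le\varepsilon^2n$ for light $v$. Hence, for every $v$,
$$
\sum_{j\in S_v}\|\Lambda_{vj}\|_1^2\lesssim\varepsilon^2n .\tag{14}
$$
We also have $\|(\Delta+\varepsilon)^{-1}\|_1\le2/\varepsilon$, $\|\Delta/(\Delta+\varepsilon)\|_1\le3$, and $\|Z^k\|_1\lesssim1$ for $k\le d$.

For $v\ne o$, let $G_{iv}=\sum_k\mathbb P_i(X_k=v,\ k<\tau)Z^k$. Lemma 2 gives
$$
\sum_v\|G_{iv}\|_1\le2\mathbb E_i\tau,\qquad \sum_v\|G_{ov}\|_1\le\tfrac14.
$$
The series $G_{ov}$ is divisible by $Z^{d_v}$, because the walk needs at least $d_v$ steps to reach $v$ from $o$.

Put $b=-\alpha Zy+h^x$. Solving the first equation of (5) away from $o$, and substituting into its row at $o$, gives
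$$
x^i=\Phi_ix^o+\sum_{v\ne o}G_{iv}b^v\quad(i\ne o),\qquad \psi x^o=b^o+\sum_{v\ne o}G_{ov}b^v .
$$
Inserting (13) yields (6) and (7). Here $N_{oj}=0$, $h'^o=0$ and, for $i\neq o$,
$$
N_{ij}=\frac{\alpha Z\Delta}{\Delta+\varepsilon}\sum_{v\ne o:\ j\in S_v}G_{iv}Z^{d_j-d_v}\Lambda_{vj},
$$
while
$$
\beta_j=\frac1\varepsilon\Big(\mathbb 1_{\{j\text{ heavy}\}}+\sum_{v\ne o:\ j\in S_v}Z^{-d_v}G_{ov}\Lambda_{vj}\Big).
$$
Minkowski's inequality and (14) give
$$
\sum_j\|\beta_j\|_1^2\lesssim n,\qquad \sum_j\|N_{ij}\|_1^2\lesssim\frac{c^2}n(\mathbb E_i\tau)^2 .
$$
By Lemma 2(1), $\sum_i(\mathbb E_i\tau)^2\lesssim nd^2$, which proves the bound on $N$.

The signals $h',h''$ collect the terms containing $h^x,h^y$. The only potentially unbounded filter acting on these terms is the factor $\Delta^{-1}$ in $y^o$. Since $h^y$ sums to zero, its coefficients $Z^{d_j}\Lambda_{oj}$ in (13) may be replaced by $Z^{d_j}\Lambda_{oj}-\varepsilon$. These polynomials are divisible by $\Delta$, and the quotients have norm $O(1)$. All resulting filters thus have norm at most $C_*$, which bounds $h'$ and $h''$.

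The bound on $y$ follows from (13) in the same way, using $\|g\|_K\le\|x\|_K$ and $\|e\|_K^2\le2\sigma^2/\delta$. ∎

### Proof of Lemma 4

Lemma 2(2) gives
$$
\mathbb E_o(1+\delta)^\tau-1\le2\delta .\tag{15}
$$
This implies the bound on the disc. It also gives $|\psi(Z)-\psi(e^{\mathrm i\theta})|\le2\delta$, so $\operatorname{Re}\psi\ge R-2\delta=R_0-3\delta$.

Next, $\psi/\Delta=1+\mathbb E_o\sum_{1\le k<\tau}Z^k$, and the last term has modulus at most $1/4$. The inequality $|\Delta+\varepsilon|\ge\varepsilon/2$ gives $|\Delta|\le3|\Delta+\varepsilon|$. Since $|\Delta|\le\omega+\delta$, Lemma 2(3) gives both $|\Delta|^2\lesssim R_0$ and the second inequality in (8).

For $k\le d$, we have $|1-Z^k|\lesssim\min\{d|\Delta|,1\}$. This bounds $|1-\Phi_i|$ for all but $\varepsilon^2n$ agents. For the remaining agents, Lemma 2 gives $|1-\Phi_i|\le8|\Delta|/\varepsilon$. Finally,
$$
|1-\Gamma_j|\lesssim|1-Z^{d_j+1}|+|\Delta|\,\|\beta_j\|_1 .
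$$
Squaring and averaging proves the first inequality in (8). ∎

### Proof of Lemma 5

The first claim is co-coercivity together with strong convexity.

For one agent, put $\varphi(x)=f_i(x)-f_i(0)-\nabla f_i(0)^\top x$. By [20, Theorem 2.1.5], a convex $1$-smooth function satisfies
$$
\varphi(x')\ge\varphi(x)+\nabla\varphi(x)^\top(x'-x)+\tfrac12|\nabla\varphi(x')-\nabla\varphi(x)|^2 .
$$
With $\phi_k=\varphi(x_k^i)-\frac12|g^i_k|^2$ and $w=x-g$, this reads
$$
(g_k^i)^\top(w^i_k-w^i_{k'})\ge\phi_k-\phi_{k'}\qquad(k,k'\le K).
$$
Taking one of the two indices negative shows that $0\le\phi_k\le(g_k^i)^\top w^i_k$.

Now take $k'=k-s$, sum over $k\le K$ with the weights $(1+\delta)^{k-K}$, and average. This gives
$$
\langle g,(1-Z^s)w\rangle\ge-\big((1+\delta)^s-1\big)\langle g,w\rangle .
$$
Average over the law of $\tau$ using (15), and add the case $s=1$. We obtain $\langle g,Mw\rangle\ge(\varepsilon-3\delta)\langle g,w\rangle$.

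By Lemma 4, $\operatorname{Re}M\ge R_0+\varepsilon-4\delta$. Therefore
$$
\langle g,Mx\rangle=\langle g,Mg\rangle+\langle g,Mw\rangle\ge[g]^2+(\varepsilon-4\delta)\langle g,x\rangle ,
$$
and $\delta\le\varepsilon/16$ completes the proof. ∎

### Proof of Lemma 6

We use the following consequences of Lemmas 4 and 5:
$$
\int R_1|\hat g|^2\le\mathcal E^2,\qquad \delta\|z\|^2\le[z]^2\le c\,\mathcal E^2,\qquad |\Delta\hat x^o|\lesssim|\hat v|\lesssim|\hat z|,
$$
$$
|M|\lesssim\varepsilon+|\Delta|\lesssim\min\{\sqrt{R_1},\,PR_1\}.
$$
Since $Mx^o=z+v$, equation (6) gives $\langle g,Mx\rangle=r_1+r_2+\langle u,z+v\rangle$, where
$$
r_1=\frac1n\sum_i\big(\langle g^i,\Phi_i(z+v)\rangle-\langle\Gamma_ig^i,z+v\rangle\big),\qquad r_2=\langle g,M(h'-Ng-Ne)\rangle .
$$

**Bounding $r_1$.** Use $|\overline{\Phi_i}-\Gamma_i|\le|1-\Phi_i|+|1-\Gamma_i|$. Parseval's identity, Cauchy–Schwarz and (8) give
$$
|r_1|\lesssim P\int\sqrt{R_0R_1}\,|\hat g|\,|\hat z|\le P\sqrt c\,\mathcal E^2\le\sqrt{c_1}\,\mathcal E^2 .
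$$

**Bounding $r_2$.** At every frequency, the matrix $N$ has norm $O(cd)$ by Lemma 3. Together with (10), this gives
$$
|r_2|\lesssim cdP\,\mathcal E^2+\mathcal E\,(\|Ne\|+\|h'\|)\lesssim c_1\mathcal E^2+\sqrt c\,\nu\mathcal E+C_*H\mathcal E .
$$

**The dissipation.** Pair (9) with $z+v$, and use $\psi z=(\Delta+\varepsilon)v$. Lemma 4 yields
$$
\begin{aligned}
-c\langle u+\bar e+\Delta\zeta+h'',z+v\rangle
&=\langle(\psi+3\delta\chi)z,z\rangle+\langle(\Delta+\varepsilon)v,v\rangle+3\delta\langle\chi z,v\rangle\\
&\ge[z]^2-3\delta\|z\|_K^2+(\varepsilon-\delta)\|v\|^2-3\sqrt\delta\,[z]\,\|v\|\\
&\ge\tfrac12\big([z]^2+\varepsilon\|v\|^2\big)-3\delta\|z\|_K^2 .
\end{aligned}\tag{16}
$$
To control the last term, note that $\|z\|_K\lesssim\|v\|+\varepsilon\|x^o\|_K$. By (6),
$$
x^o=x^i+(1-\Phi_i)x^o+(N(g+e))^i-h'^i .
$$
Averaging over $i$ and using (8) and (10) gives
$$
\|x^o\|_K\lesssim\|x\|_K+d\|v\|+cd\|g\|+\sqrt c\,\nu+C_*H .
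$$
It follows from (4) and Lemma 5 that
$$
\frac\delta c\|z\|_K^2\lesssim c_2\mathcal E^2+c_2\varepsilon\mu\|x^o\|_K^2\lesssim c_2\mathcal E^2+c\nu^2+C_*H^2 .
$$

**The disturbances.** Since $|\Delta|^2\lesssim R_0$,
$$
|\langle\Delta\zeta,z+v\rangle|\lesssim\|\zeta\|\,[z]\lesssim\sqrt c\,\nu\mathcal E .
$$
Also, $|\langle h'',z+v\rangle|\lesssim\|h''\|\,\|z\|\le C_*H\mathcal E$.

It remains to treat $\bar e$. Let $\mathcal G_k$ be generated by the $\xi^j_s$ with $s+d_j+1\le k$. A link $j\to i$ implies $d_j\le d_i+1$. Induction in (1) therefore shows that the original iterates $x^i_k$ and $y^i_k$ are measurable with respect to $\mathcal G_{k+d_i}$ and $\mathcal G_{k+d_i+1}$, respectively.

For $k\le K$, it follows that $u_k$, $\zeta_{k-1}$ and all $x^o_s$ with $s<k$ are $\mathcal G_{k-1}$-measurable, and that $\mathbb E[\bar e_k\mid\mathcal G_{k-1}]=0$. By (7),
$$
(z+v)_k=-c\,\frac{2+\varepsilon}{1+\varepsilon}\,(\bar e_k+\zeta_k+h''_k)+\text{a }\mathcal G_{k-1}\text{-measurable term}.
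$$
Since $\bar e$ vanishes after time $K$,
$$
|\langle\bar e,z+v\rangle|\le2c\|\bar e\|\,(\|\bar e\|+\|\zeta\|+\|h''\|)\lesssim c\nu^2+C_*H^2 .
$$
Solving (16) for $\langle u,z+v\rangle$ and adding the bounds on $r_1$ and $r_2$ proves the lemma. ∎
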